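# A Short Proof for Routing Problems with Release Dates on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncapacitated vehicles that deliver goods which become available at the depot at given release dates. Archetti, Feillet and Speranza showed that, on a star or a line, one can minimize in polynomial time either the completion time or the distance traveled within a deadline. Their main case is a single vehicle serving $n$ customers on a line, where both objectives take $O(n^3)$ time. We derive both bounds from one short observation, obtained by reading a solution from its last route to its first. No elimination of customers, exchange argument or dominance rule for labels is needed. One further step solves the single-vehicle distance problem on the line in $O(n^2)$ time. We also give short proofs for the star and for an unlimited fleet.

## 1 Introduction

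A carrier working from a distribution center seldom has all of the day's parcels on hand in the morning. Holding a vehicle back allows more deliveries to share a route, but may delay the end of the distribution. Archetti, Feillet and Speranza [1] modeled this choice by giving each customer a release date, before which its goods cannot leave the depot. Their main result is that, for one vehicle on a line, both the minimum completion time and the minimum distance within a deadline can be found in $O(n^3)$ time.

Their proof removes dominated customers and then moves customers between routes until the solution has a normal form. For the distance, it also needs a table of due dates, a labeling procedure and a dominance rule proved by cases. Reyes, Erera and Savelsbergh [7] avoided the labels on the half-line: if all waiting takes place before the first route, minimizing the distance amounts to starting as late as possible. Clementino and de Freitas [3] carried this approach to the line and, with auxiliary data structures, obtained $O(n^2)$ for the completion time and $O(n^2\log\log n)$ for the distance. With those data structures omitted, theirs is the simplest earlier proof we know. It still rests on the removal of dominated customers and on a reduction to non-interlacing routes.

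Two other lines of work are close. A route on a line behaves like a batch on an unbounded parallel batching machine (see [2]), with one job family for each side of the depot. In that language, the $O(n^3)$ bound for the completion time is the two-family case of a result of Yuan, Liu, Ng and Cheng [8], and the time-reversed model is studied in [5]. Also, intervals already serve as the states of a dynamic program in [6], where release times restrict the visit to a customer rather than the departure from the depot.

In this paper we take an arbitrary solution of the original instance and ask, for each route, which interval is spanned by the routes that follow it. All goods bound for points outside that interval must have been released when the route leaves. This necessary condition is also sufficient (Property 1), and it replaces all the structural steps above. Our contribution is this derivation. The state-space graph is essentially that of [1] with its arcs reversed, the two recursions have the same form as those in [1, 3, 7], and the idea of placing all waiting at the start is taken from [7]. A separate short argument removes the factor $\log\log n$ from the distance bound of [3].

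Section 2 defines the problems and lists the results. Sections 3 and 4 treat a single vehicle and an unlimited fleet, respectively, and Section 5 concludes.

## 2 The Vehicle Routing Problem with release dates

There are $n\ge 1$ customers. Customer $i$ lies at distance $t_i>0$ from the depot and has release date $r_i\ge 0$. Traveling times equal distances, and time starts at 0. On the *star*, the depot is the center and each customer has its own leaf. On the *line*, the depot is at 0 and customer $i$ is at $x_i\neq 0$, so that $t_i=|x_i|$. Customers may share a release date or an abscissa.

A *route* is a trip from the depot back to the depot with no intermediate visit to it. This is no restriction, since a longer trip can be cut at each such visit. Hence a route serves at most one customer on the star, and stays on one side of the depot on the line. A route may serve customer $i$ only if it leaves at time $r_i$ or later. A *solution* is a set of scheduled routes serving all customers. Its *distance* is their total length, and its *completion time* is the time of the last return to the depot.

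We use the problem names of [1]. In the TSP-rd, one vehicle performs the routes in sequence. In the UVRP-rd, the fleet is unlimited and each route has its own vehicle. The variant (time) minimizes the completion time. The variant (distance) minimizes the distance subject to completion by a deadline $T\ge 0$, or reports that the deadline cannot be met.

Table 1 lists the results. Running times count arithmetic operations and comparisons.

| Problem | Graph | Bound in [1] | Bound proved here | Section |
|---|---|---|---|---|
| TSP-rd, both variants | star | polynomial | $O(n\log n)$ | 3.1 |
| TSP-rd(time) | line | $O(n^3)$ | $O(n^3)$ | 3.2.2 |
| TSP-rd(distance) | line | $O(n^3)$ | $O(n^3)$, then $O(n^2)$ | 3.2.3, 3.2.4 |
| UVRP-rd(time) | star, line | polynomial | $O(n)$ | 4 |
| UVRP-rd(distance) | star | polynomial | $O(n)$ | 4 |
| UVRP-rd(distance) | line | $O(n^2)$ | $O(n\log n)$ | 4.1 |

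Table 1: Summary of the results

## 3 The Traveling Salesman Problem with release dates

We first settle the star. The main result is then proved in Sections 3.2.1–3.2.3.

### 3.1 The TSP-rd on the star

Number the customers so that $r_1\le\dots\le r_n$. Each customer $i$ needs its own route, of length at least $2t_i$, and none of the routes for $k,\dots,n$ leaves before $r_k$. Thus every solution has distance at least $\sum_i 2t_i$ and completion time at least

$$C^*=\max_k\Big(r_k+\sum_{i\ge k}2t_i\Big).$$

Leaving for customer $k$ at time $C^*-\sum_{i\ge k}2t_i\ge r_k$ attains both bounds. This solves both variants in $O(n\log n)$ time, the distance variant being feasible exactly when $C^*\le T$.

### 3.2 The TSP-rd on the line

A *state* is an interval $[a,b]$ with $a\le 0\le b$ and $a,b\in\{0,x_1,\dots,x_n\}$. The smallest state is $\{0\}$. The largest, denoted by $I^*$, contains all customers. Let

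$$\rho(I)=\max\{r_i : x_i\notin I\},\qquad \rho(I^*)=0,$$

be the latest release date outside the state $I$.

The graph $H$ has the states as its nodes. For each state $I$ and each customer abscissa $x\notin I$, it has an arc of length $\ell(I,J)=2|x|$ from $I$ to the smallest interval $J$ containing $I$ and $x$. There are $O(n^2)$ states, each with at most $n$ outgoing arcs, so $H$ and $\rho$ can be computed in $O(n^3)$ time. The lexicographic order of the pairs $(|a|,b)$ is a topological order of $H$.

#### 3.2.1 The main property

**Definition 1.** For a path $P=(I_0,\dots,I_m)$ in $H$, let $D_k$ be the total length of its first $k$ arcs, and set

$$D(P)=D_m,\qquad C(P)=\max_{1\le k\le m}\big(\rho(I_{k-1})+D_k\big).$$

Both values are 0 if $m=0$. The path is *complete* if it goes from $\{0\}$ to $I^*$.

**Property 1.**

*(a) Every complete path $P$ yields a solution with distance $D(P)$ and completion time $C(P)$.*

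*(b) For every solution with distance $D$ and completion time $C$, some complete path $P$ has $D(P)\le D$ and $C(P)\le C$.*

*Proof:* (a) For $k=m,\dots,1$, the vehicle leaves at time $C(P)-D_k$, drives to the new endpoint of $I_k$, and is back at time $C(P)-D_{k-1}$. On the way it serves the customers in $I_k\setminus I_{k-1}$. Their goods are available because $C(P)-D_k\ge\rho(I_{k-1})\ge 0$.

(b) Read the routes from last to first, keeping track of the smallest interval that contains 0 and the customers of the routes read so far. Let $\{0\}=I_0,\dots,I_m=I^*$ be its distinct values, and let $R_k$ be the route that enlarges $I_{k-1}$ to $I_k$. Since $R_k$ stays on one side of the depot, $(I_{k-1},I_k)$ is an arc of $H$, and this arc is no longer than $R_k$. We thus have a complete path with $D_m\le D$.

The routes $R_k,\dots,R_1$ are performed in this order and end by time $C$, so $R_k$ leaves by time $C-D_k$. Every customer outside $I_{k-1}$ is served by $R_k$ or by an earlier route. Hence $\rho(I_{k-1})\le C-D_k$ for every $k$. $\square$

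It therefore suffices to optimize over complete paths.

As an example, take customers at $5$, $-3$ and $1$, with release dates $0$, $4$ and $14$. The path $\{0\},[0,1],[-3,1],[-3,5]$ has $(D_1,D_2,D_3)=(2,8,18)$ and $C=\max(14+2,\,4+8,\,0+18)=18$. The vehicle leaves for $5$ at time 0, for $-3$ at time 10 and for $1$ at time 16. The path $\{0\},[0,5],[-3,5]$ is shorter but finishes later, with $D=16$ and $C=24$.

#### 3.2.2 A polynomial time procedure for the TSP-rd(time)

If $P$ consists of an arc $(I,J)$ followed by a path $Q$, Definition 1 gives

$$C(P)=\ell(I,J)+\max\big(\rho(I),C(Q)\big).$$

This is non-decreasing in $C(Q)$. Hence the minimum $f(I)$ of $C$ over the paths from $I$ to $I^*$ satisfies $f(I^*)=0$ and, for $I\ne I^*$,

$$f(I)=\min_{(I,J)\in H}\Big\{\ell(I,J)+\max\big(\rho(I),f(J)\big)\Big\}.\tag{1}$$

Evaluating (1) in reverse topological order examines each arc once. By Property 1, the optimal completion time is $f(\{0\})$, and the minimizing arcs give an optimal solution. We have proved:

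**Theorem 1.** *An optimal solution of the TSP-rd(time) on the line can be found in $O(n^3)$ time.*

#### 3.2.3 A polynomial time procedure for the TSP-rd(distance)

Call a path $P$ starting at $\{0\}$ *on time* if $C(P)\le T$. If $P$ consists of a path $Q$ followed by an arc $(I,J)$, Definition 1 shows that $P$ is on time exactly when $Q$ is on time and

$$\rho(I)+D(Q)+\ell(I,J)\le T.$$

A shortest on-time path to $I$ is thus the best choice of $Q$, both for this inequality and for the length of $P$. Hence the minimum length $g(J)$ of an on-time path to $J$ satisfies $g(\{0\})=0$ and, for $J\neq\{0\}$,

$$g(J)=\min_{(I,J)\in H}\Big\{g(I)+\ell(I,J)\;:\;\rho(I)+g(I)+\ell(I,J)\le T\Big\},\tag{2}$$

where an empty minimum is $+\infty$. Evaluating (2) in topological order examines each arc once. By Property 1, the instance is feasible exactly when $g(I^*)$ is finite, and then the minimizing arcs give an optimal solution, of distance $g(I^*)$. We have proved:

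**Theorem 2.** *For the TSP-rd(distance) on the line, one can find an optimal solution or detect infeasibility in $O(n^3)$ time.*

#### 3.2.4 A quadratic time procedure for the TSP-rd(distance)

The proof of the main result of [1] is now complete. In this section we go further and show that most arcs in (2) need not be examined.

**Property 2.** *If $I\subseteq K$ are states and $\rho(I)+g(I)\le T$, then $g(I)\le g(K)$.*

*Proof:* Suppose that $g(K)<g(I)$, and let $(K_0,\dots,K_m)$ be a shortest on-time path to $K$, with partial lengths $D_k$. The states $K_k\cap I$ lead from $\{0\}$ to $I$. Two consecutive ones are equal, or are joined by an arc no longer than $(K_{k-1},K_k)$. Dropping repetitions therefore gives a path to $I$ of length at most $g(K)$. This path is on time, because

$$\rho(K_{k-1}\cap I)+D_k=\max\big(\rho(K_{k-1})+D_k,\ \rho(I)+D_k\big)\le T,$$

where the second term is bounded using $D_k\le g(K)<g(I)$. This contradicts the definition of $g(I)$. $\square$

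Call an arc *usable* if it satisfies the inequality in (2). The arcs that enter $[a,b]$ by moving the right endpoint come from the states $[a,b']$ with $b'<b$, and all have length $2b$. By Property 2, the usable one with the smallest $b'$ is the best among them. Moreover, if the arc from $[a,b']$ to $[a,b]$ is not usable, the same holds for every larger $b$.

We therefore keep, for each $a$, a pointer $b'$ into the sorted list of right endpoints, initially at 0. The states are processed in lexicographic order of $(|a|,b)$. At $[a,b]$, we advance the pointer until $b'=b$ or the arc from $[a,b']$ is usable. Symmetrically, one pointer for each $b$ handles the arcs that move the left endpoint. Then $g([a,b])$ is the minimum of at most two candidates.

There are $O(n)$ pointers, and each advances at most $n$ times. Each $\rho([a,b])$ is obtained in constant time from the prefix and suffix maxima of the release dates, sorted by abscissa. This proves:

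**Theorem 3.** *For the TSP-rd(distance) on the line, one can find an optimal solution or detect infeasibility in $O(n^2)$ time.*

## 4 The Uncapacitated Vehicle Routing Problem with release dates

On the star or the line, a route serving customer $i$ cannot return before $r_i+2t_i$. Sending a separate vehicle to each customer $i$ at time $r_i$ attains all these bounds, and so solves the UVRP-rd(time). It follows that the UVRP-rd(distance) is feasible exactly when $r_i+2t_i\le T$ for all $i$. On the star, the same solution also has the minimum distance $\sum_i 2t_i$. One case remains.

### 4.1 The UVRP-rd(distance) on the line

We use the greedy rule of [1], and certify it by the classical argument for piercing intervals with points, usually attributed to Gallai.

Assume that the instance is feasible. The two sides of the depot are independent, so consider one of them. Give customer $i$ the nonempty *window* $W_i=[2t_i,\,T-r_i]$. Any route that serves $i$ and returns by $T$ has its length in $W_i$. Conversely, a route that leaves at time $T-\lambda$ and turns at distance $\lambda/2$ can serve every $i$ with $\lambda\in W_i$.

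**Algorithm 1.** Scan the customers by non-increasing $t_i$. If $W_i$ contains the length of the most recently opened route, assign $i$ to that route. Otherwise, or if there is no route yet, let $i$ open a route of length $2t_i$ that leaves at time $T-2t_i$ and serves $i$.

**Theorem 4.** *Applied to each side of the line, Algorithm 1 solves any feasible instance of the UVRP-rd(distance) in $O(n\log n)$ time.*

*Proof:* The output is feasible, and sorting dominates the running time. Suppose that $j$ opens a route and $i$ opens the next one. Then $2t_j\ge 2t_i$ and $2t_j\notin W_i$, so $W_i$ lies strictly to the left of $W_j$. The customers that open routes thus have pairwise disjoint windows. Every feasible solution must serve them by distinct routes, the one serving $i$ having length at least $2t_i$. The algorithm attains the sum of these lower bounds. $\square$

## 5 Conclusions and future research

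For one uncapacitated vehicle on a line, the earliest time at which a route may leave is governed by the interval that the later routes span. This observation turns both objectives into path problems on one acyclic graph. Splitting off the first arc of a path gives the recursion for the completion time, and splitting off the last arc gives the one for the distance.

The construction in Property 1(a) hands each customer to the last route that passes it, which vehicle capacities or individual deadlines may forbid. Deadlines that follow the release dates by a common delay have been studied on the half-line in [4, 7]. It would be interesting to know whether that model admits an equally short treatment on the whole line.
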